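# The Diameter Sets the Rate of Cartesian Power Graph Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case risk of the power graph fused lasso (PGFL) in terms of the size $n$, the diameter $D$ and the number of components $q$ of the underlying graph. On a connected graph, the factor $\log n$ in the guarantee of Wei, Madrid-Padilla and Sharpnack can be replaced by $\sqrt{\log n}+\log^{3/4}D$. In particular, the PGFL is minimax optimal up to a constant on every sparse connected graph of small diameter. For disconnected graphs we reduce their term of order $q^2\log n/n$ to at most $q/n$. Matching lower bounds show that the dependence on each parameter is exact. The guarantee extends to graphs learned from the data, as in graphon estimation, at an additional cost of $\log n/n$ that cannot be avoided.

## 1 Introduction

Total variation (TV) denoising segments an image by pulling neighboring pixels toward a common value. Wei et al. (2018) carried this idea over to matrices whose rows and columns are indexed by the vertices of a graph $G$. They showed that every connected $G$ inherits the guarantee for images, where $G$ is a chain. Many graphs in network analysis are unlike a chain: they have short paths, they have many components, or they are computed from the matrix being denoised. This paper measures the effect of these three features.

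### 1.1 Overview: denoising a matrix with the PGFL

Let $G=(V,E)$ have $n\ge2$ vertices and incidence matrix $\nabla$. We observe $A=P_0+R\in\mathbb R^{n\times n}$. The **power graph fused lasso** is
$$\hat P=\arg\min_P\ \|A-P\|_F^2+\lambda\,\mathrm{TV}(P),\qquad \mathrm{TV}(P)=\|\nabla P\|_1+\|\nabla P^\top\|_1 .$$
The penalty is the total variation on the Cartesian square $G^{\square2}$. For independent subGaussian noise and a fixed graph with $q$ components, Theorem 1 of Wei et al. (2018) gives, for a suitable $\lambda$,
$$\frac{\|\hat P-P_0\|_F^2}{n^2}=O_{\mathbb P}\Big(\frac{q^2\log q}{n^2}+\frac{q^2\|\hat P-P_0\|_\infty\log n}{n}+\frac{\log n}{n^2}\mathrm{TV}(P_0)\Big).\tag{1}$$
The middle term is absent when $q=1$. Below, $c$ and $C$ denote positive universal constants.

### 1.2 Related Work and Contributions

The proof of (1) orders the vertices by depth-first search (DFS), following Madrid Padilla et al. (2018), and then applies the grid bound of Hütter and Rigollet (2016). The minimax lower bound for the grid has $\sqrt{\log n}$ in place of $\log n$ (Sadhanala et al., 2016). The spectral bounds of Hütter and Rigollet reach $\sqrt{\log n}$ on well-connected graphs such as expanders, but small diameter does not imply expansion.

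The dual TV norm of Gaussian noise on the grid has order $\log^{3/4}n$. This goes back to Leighton and Shor (1989) and Talagrand (2014), and is stated explicitly by Ding and Wirth (2023). Zhang (2026) proved a directional version and applied it to TV denoising of images. Together with DFS, these results replace $\log n$ by $\log^{3/4}n$ in (1) for connected graphs. We take that as the benchmark, and claim no novelty for the exponent $3/4$ or for the chain.

**Contribution 1.** We replace $\log^{3/4}n$ by $\sqrt{\log n}+\log^{3/4}D$, which is of smaller order whenever $D=n^{o(1)}$. On sparse graphs of small diameter this closes the gap to the minimax rate.

When $G$ is disconnected, the product of a small and a large component is essentially one-dimensional. The slower univariate rate of Mammen and van de Geer (1997) then becomes relevant. The bound (1) covers this through its middle term, which contains the unknown error $\|\hat P-P_0\|_\infty$.

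**Contribution 2.** We remove that error from the bound, and find the exact order of the worst-case risk jointly in $n$, $q$, $D$ and the TV radius.

In graphon estimation, Wei et al. build $G$ from $A$ itself. A theorem for fixed graphs does not cover this use. For block models, the cost of learning the vertex labels is known to be as large as $\log n/n$ (Gao et al., 2015).

**Contribution 3.** We prove a bound that holds for all graphs simultaneously with an extra term $\log n/n$, and show that the PGFL can incur this term.

## 2 Method

### 2.1 Tuning by the diameter

We keep the estimator and change its tuning. For $s\ge e$ define
$$\Lambda(s,D)=\sqrt{\log s}+\log^{3/4}\big(1+\min(s,D)\big).$$
We take $\lambda$ to be at least a constant multiple of $\sigma\Lambda(s,D)$, where $\sigma$ is the noise level. The choice $s=n^2$ requires no knowledge of $P_0$. Smaller values are better when $\mathrm{TV}(P_0)$ is very large.

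### 2.2 Reduction to a grid with few columns

Passing to the DFS chain loses all information about the diameter. We instead decompose a matrix on a product of trees into blocks, each having only $(D\log n)^{O(1)}$ breakpoints in one of its two directions (Lemma 3). The gaps between these breakpoints may range from $1$ to $n$, so the known grid estimate still gives only $\log^{3/4}n$. The main step, Lemma 2, shows that $k$ arbitrarily spaced breakpoints cost $\sqrt{\log n}+\log^{3/4}k$.

## 3 Theory

We first treat general graphs and then learned ones. All proofs are in the Appendix.

**Assumption 1.** $\mathbb E\exp\langle R,F\rangle\le\exp(\sigma^2\|F\|_F^2/2)$ for all $F\in\mathbb R^{n\times n}$.

Independent subGaussian entries satisfy this. So does the symmetric noise of an undirected network, after doubling $\sigma^2$.

### 3.1 Guarantees for general power graphs

If the components of $G$ have sizes $n_1,\dots,n_q$, put $\Gamma=n\sum_l n_l^{-1}$. The largest component has at least $n/q$ vertices, so $\Gamma\le n(q-1)+q$.

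**Theorem 1 (PGFL for diameter $D$).** *There are universal constants $C_1,C$ with the following property. Let Assumption 1 hold, and fix $s\ge e$ and $u\ge0$.*

*(i) Suppose that $G$ has $q$ components, each of diameter at most $D$, and that $\lambda\ge C_1\sigma\Lambda(s,D)$. With probability at least $1-2e^{-u}$,*
$$\|\hat P-P_0\|_F^2\le\min_P\Big\{\|P-P_0\|_F^2+2\lambda\mathrm{TV}(P)\Big\}+C\sigma^2\Big(q^2+\frac{\sigma^2\Gamma}{\lambda^2}+\frac{n^2}{s}+u\Big).\tag{2}$$

*(ii) If $u$ is replaced by $u+n\log n$ on the right of (2), then with the same probability the bound holds simultaneously for all graphs on $V$ and all $\lambda$ as in (i).*

Taking $s=n^2$ and $\lambda=C_1\sigma\Lambda(s,D)$ gives the counterpart of (1):
$$\frac{\|\hat P-P_0\|_F^2}{n^2}=O_{\mathbb P}\Big(\frac{\sigma^2q^2}{n^2}+\frac{\sigma^2(q-1)}{n\log n}+\sigma\,\frac{\sqrt{\log n}+\log^{3/4}(1+D)}{n^2}\,\mathrm{TV}(P_0)\Big).$$
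The first two terms vanish whenever $q=o(n)$. If the sup-norm error in (1) is bounded by a constant, its middle term requires $q=o(\sqrt{n/\log n})$.

For the next two results the noise is i.i.d. $N(0,\sigma^2)$. Define the risk of the optimally tuned PGFL by
$$\rho(G,v)=\sigma^{-2}\inf_\lambda\ \sup_{\mathrm{TV}(P_0)\le\sigma v}\mathbb E\|\hat P-P_0\|_F^2 .$$

**Theorem 2 (Exact worst-case risk).** *Let $1\le q\le n$, $4\le D\le n$ and $\log n\le v\le n^2$. Over graphs with $n$ vertices and at most $q$ components, each of diameter at most $D$,*
$$\max_G\rho(G,v)\ \asymp\ q^2+\big(n(q-1)\big)^{1/3}v^{2/3}+v\,\Lambda(en^2/v,D),$$
*with universal constants. The lower bound also holds if $\lambda$ is chosen from the data.*

For small diameter, the upper bound is optimal on each individual sparse graph, among all estimators.

**Corollary 1.** *Let $G$ be connected with average degree at most $\bar d$ and diameter $D$, and let $\log n\le v\le n^2$. If $\log D\le\log^{2/3}(en^2/v)$, then*
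$$\rho(G,v)\ \asymp\ \sigma^{-2}\inf_{\tilde P}\sup_{\mathrm{TV}(P_0)\le\sigma v}\mathbb E\|\tilde P-P_0\|_F^2\ \asymp\ v\sqrt{\log(en^2/v)},$$
*with constants depending only on $\bar d$.*

For $v\le n^{2-\epsilon}$ and large $n$, this includes balanced binary trees and all sparse connected graphs of polylogarithmic diameter. The exponent $2/3$ is sharp. By Theorem 2, if $en^2/v\to\infty$ and $\log D\gg\log^{2/3}(en^2/v)$, the PGFL misses this rate on some graph of diameter at most $D$. The proof exhibits a tree.

### 3.2 Graphon estimation

In a graphon model, given the latent positions, the entries of $A$ are independent Bernoulli variables with mean matrix $P_0$.

**Corollary 2.** *Let $A$ follow a graphon model, and let $G$ be any graph computed from $A$, with $q$ components. For $\lambda=C\log^{3/4}n$,*
$$\frac{\|\hat P-P_0\|_F^2}{n^2}=O_{\mathbb P}\Big(\frac{q+\log n}{n}+\frac{\log^{3/4}n}{n^2}\mathrm{TV}(P_0)\Big).$$

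This justifies running the PGFL on a learned nearest-neighbor graph. It also replaces the term $q^2\log n/n$ in Corollary 1 of Wei et al. (2018) by $(q+\log n)/n$. The next result shows that the extra term in Theorem 1(ii) is needed.

**Theorem 3 (Cost of learning the graph).** *Let $n$ be large, $P_0=0$, and the noise i.i.d. $N(0,\sigma^2)$. There is a tree $G=G(A)$ of diameter at most $4$ for which*
$$\mathbb E\inf_{\lambda\le\sigma n^{1/4}}\|\hat P-P_0\|_F^2\ge c\,\sigma^2n\log n .$$

## 4 Conclusion

The factor $\log^{3/4}$ in the risk of the PGFL is governed by the diameter of the graph, and only $\sqrt{\log}$ by its size. We obtained the exact worst-case rate, including the effect of components, and the cost of learning the graph. Theorem 2 concerns the worst graph in each class. The exact risk on an individual graph of large diameter is not determined here.

## 5 Appendix

### 5.1 Notation and cited results

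We identify sequences and matrices with step functions on unit cells, index $x$ corresponding to $[x,x+1)$. For $g$ on an interval, $\mathrm{var}\,g$ is the sum of its absolute interior jumps. We write $\mathrm{var}_0\,g$ for the variation of its extension by zero, and $\bar g$ for its mean. Then
$$\|g\|_\infty\le\tfrac12\mathrm{var}_0\,g,\qquad \mathrm{var}_0\,g\le2\,\mathrm{var}\,g+2|\bar g|.\tag{3}$$
For $F$ on a rectangle let
$$J_1(F)=\int\mathrm{var}_0F(\cdot,y)\,dy,\qquad J_2(F)=\int\mathrm{var}_0F(x,\cdot)\,dx,\qquad J=J_1+J_2.$$
Define $J_1',J_2'$ in the same way with $\mathrm{var}$. By (3), $\|F\|_2^2\le J_1J_2/4$, so $\|F\|_2\le J(F)/4$. For finite $S\subset\mathbb Z^2$, $J(1_S)$ is the size $|\partial S|$ of the edge boundary.

The letter $Z$ denotes a standard Gaussian array, and $w(\mathcal K)=\mathbb E\sup_{F\in\mathcal K}\langle Z,F\rangle$. We use five known facts.

**(F1)** (Ding and Wirth, 2023, Theorem 1.6, Proposition 2.2 and equation (11); see also Zhang, 2026, Section 2.2.) The expectation of $\max_{\emptyset\ne S\subseteq[L]^2}\langle Z,1_S\rangle/|\partial S|$ is at most $C\log^{3/4}L$ for $L\ge2$, and at least $c_0\log^{3/4}L$ for large $L$. By the coarea formula, the set of $L\times L$ matrices with $J\le1$ has width at most $C\log^{3/4}L$.

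**(F2)** (Sudakov–Fernique.) If linear maps into Hilbert spaces satisfy $\|MF\|\le a\|M'F\|$ on the span of $\mathcal K$, then $w(M\mathcal K)\le a\,w(M'\mathcal K)$.

**(F3)** (Gaussian concentration.) If $\mathcal K$ lies in the centered ball of radius $r$, each tail of $\sup_{\mathcal K}\langle Z,F\rangle-w(\mathcal K)$ beyond $rt$ has probability at most $e^{-t^2/2}$. Hence the convex hull of $N$ such sets has width at most $\max_i w(\mathcal K_i)+Cr\sqrt{\log N}$.

**(F4)** (Talagrand's comparison; Vershynin, 2018, Theorems 8.5.5 and 8.6.1.) Under Assumption 1, for such a set containing $0$, we have $\sup_{\mathcal K}\langle R,F\rangle\le C\sigma(w(\mathcal K)+r\sqrt u)$ with probability at least $1-2e^{-u}$.

**(F5)** (Donoho and Johnstone, 1994; Birgé and Massart, 2001.) In standard Gaussian noise, the minimax squared error over an $\ell_1$ ball of radius $a\le N$ in $\mathbb R^N$ is at least $c\min\{a^2,a\sqrt{\log(eN/a)}\}$.

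### 5.2 A grid with few columns

The first lemma rescales (F1). Zhang (2026) also balances the two directional variations by stretching.

**Lemma 1.** *Let $W$ be planar white noise, $I,Y$ dyadic intervals, and $H\ge1$ an integer. Consider dyadic step functions $F$ on $I\times Y$ that are constant in $x$ on each of $2^H$ equal parts of $I$. Let $\xi$ be the least number such that all of them satisfy*
$$W(F)\le\xi\Big(\sqrt{|I|/|Y|}\,J_1(F)+\sqrt{|Y|/|I|}\,J_2'(F)\Big).$$
*Then $\mathbb P(\xi^2>u)\le e^{-u/2}$ for $u\ge C_0H^{3/2}$, where $C_0\ge1$ is universal.*

*Proof.* By scaling, take $I=Y=[0,1)$. Suppose $J_1(F)+J_2'(F)\le1$. By (3), $J(F)\le2$, so $\|F\|_2\le1/2$.

Averaging $F$ over the $4^H\times4^H$ grid does not increase $J$. By (F1), this part of $F$ contributes at most $CH^{3/4}$ to $\mathbb E\xi$.

Expand the remainder in the orthonormal functions $2^{H/2}1_{I'}(x)\psi(y)$, where $I'$ is one of the $2^H$ parts and $\psi$ is a Haar function with support length $2^{-j}$, $j\ge2H$. Level $j$ has $2^{H+j}$ coefficients, with absolute sum at most $2^{(H-j)/2}J_2'(F)\le2^{-j/4}$. The remainder therefore contributes at most $C\sum_j2^{-j/4}\sqrt j\le C$.

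Thus $\mathbb E\xi\le CH^{3/4}$, and (F3) finishes the proof. ∎

**Lemma 2.** *Let $m,k\ge2$, and let $B\subseteq\{1,\dots,m+1\}$ be nonempty with $|B|\le k$. Let $\mathcal K_B$ consist of the $m\times m$ matrices with $J(F)\le1$ such that each $F(\cdot,y)$, extended by zero, jumps only at points of $B$. Then*
$$w(\mathcal K_B)\le C\big(\sqrt{\log m}+\log^{3/4}k\big).$$

*Proof.* Put $h=4\log_2k$ and $\mu=(\log m+h^{3/2})^{1/2}$. We show that $w(\mathcal K_B)\le C\mu$.

*Step 1: a tree of intervals.* We use a stopping construction in the spirit of the sparse families of harmonic analysis (Lerner, 2013). Let $\nu(I)$ count the points of $B$ in the interior of $I$. The root is $I_0=[0,m')$, where $m'$ is the least power of two above $m+1$. It has label $4$.

An interval $I$ with label $H_I$ is cut into $2^{H_I}$ equal children $I'$, which are treated as follows.

- If $\nu(I')=0$, then $I'$ is a leaf and has no label.
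- If $\nu(I')\ge2^{-H_I/2}\nu(I)$, then $I'$ is *crowded* and has label $4$.
- Otherwise $I'$ has label $2H_I$.

The tree is finite, since a dyadic interval of length at most $1$ has no integer in its interior. Sums over $I$ below run over labeled intervals.

A label $H>4$ means that $\nu$ has just dropped by a factor of at least $2^{H/4}$. Along any branch, the labels above $4$ therefore sum to at most $h$. Set $\omega_I=1$ if $H_I=4$, and $\omega_I=\sqrt{H_I/h}$ otherwise. Then $h^{-1/2}\le\omega_I\le1$, and for every $x\in B$,
$$\sum_{I:\,x\in\operatorname{int}I}H_I^{3/2}/\omega_I\le8\log_2m'+h^{3/2}\le C\mu^2.\tag{4}$$

An interval $I$ has at most $2^{H_I/2}$ crowded children, so their total length is at most $2^{-H_I/2}|I|$. For any interval in the tree, let $I^\circ$ be $I$ with its crowded strict descendants removed. Since $\sum_{H=4,8,16,\dots}2^{-H/2}\le1/3$, we have $|I^\circ|\ge\frac23|I|$.

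Consider the branch through a given point. The point lies in $I^\circ$ only from the last crowded interval onward, or from the root onward if there is none. These intervals have distinct labels. It lies in $I^+=\bigcup_{I'\text{ child of }I}(I')^\circ$ for these $I$ and at most one other.

*Step 2: decomposing one section.* Let $f$ vanish outside $[1,m+1)$ and jump only in $B$. Let $a_I$ be the mean of $f$ over $I^\circ$, except that $a_{I_0}=0$. Define
$$T_If=\sum_{I'\text{ child of }I}(a_{I'}-a_I)1_{I'}.$$
We claim that
$$\mathrm{var}_0(T_If)\le3\,\mathrm{var}(f|_I),\qquad \sum_I\omega_I\|T_If\|_1\le C\|f\|_1,\qquad \|f\|_2^2\le12\sum_I\|T_If\|_2^2.\tag{5}$$

The sequence $(a_{I'})$ consists of averages over consecutive sets, so its variation is at most $\mathrm{var}(f|_I)$. Each $|a_{I'}-a_I|$ has the same bound; at the root this uses $f=0$ on $[0,1)$. This proves the first inequality.

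For the second, $\|T_If\|_1\le3\int_{I^+}|f|$. Each point lies in at most two sets $I^+$ with a given label, and the weights of the distinct labels have bounded sum.

For the third, $I^\circ$ is the union of the sets $(I')^\circ$ over uncrowded children. Summing over these children only,
$$\sum|(I')^\circ|a_{I'}^2-|I^\circ|a_I^2=\sum|(I')^\circ|(a_{I'}-a_I)^2,$$
which also holds at the root. For crowded children use $a_{I'}^2\le3(a_{I'}-a_I)^2+\frac32a_I^2$. Summing over all children, we obtain
$$\sum|(I')^\circ|a_{I'}^2-|I^\circ|a_I^2\le3\|T_If\|_2^2+\tfrac94\,2^{-H_I/2}\int_{I^\circ}f^2 .$$
Now sum over $I$. The left side telescopes to $\|f\|_2^2$, because $f$ is constant on leaves. By Step 1 the last terms total at most $\frac34\|f\|_2^2$. This proves (5).

*Step 3: localization.* Apply the coarea formula and split each level set into connected components. This shows that $\mathcal K_B$ is the convex hull of its elements $\pm1_S/|\partial S|$ with $S$ connected. The projection of such an $S$ on the $y$-axis is an interval $Y_0$ with $|Y_0|\le|\partial S|$, and there are at most $m^2$ choices of $Y_0$.

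By (F3), it suffices to fix $Y_0$ and bound the width of the set $\mathcal K$ of all $F\in\mathcal K_B$ that vanish for $y\notin Y_0$ and satisfy $\mathrm{var}_0F(\cdot,y)\le k/|Y_0|$ for every $y$.

Put $F_I(\cdot,y)=T_IF(\cdot,y)$, and let $W_I$ be independent white noises. By (5) and (F2),
$$w(\mathcal K)\le\sqrt{12}\ \mathbb E\sup_{F\in\mathcal K}\sum_IW_I(F_I).\tag{6}$$

*Step 4: random aspect ratios.* Fix $I$. For a dyadic interval $Y$, of any length, put $u(Y)=(\mu\omega_I)^2|I|/|Y|$. Consider only those $Y$ that meet $Y_0$ and have $u(Y)\ge C_0H_I^{3/2}$. Call $Y$ *good* if $\xi^2\le u(Y)$, where $\xi$ is given by Lemma 1 for $(W_I,I,Y,H_I)$.

By Lemma 1 and Borel–Cantelli, almost surely all but finitely many $Y$ are good. The maximal good intervals thus form a finite disjoint cover of $Y_0$. Let $u_I(y)=u(Y)$ for the one containing $y$. Summing the inequality of Lemma 1 over this cover gives
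$$W_I(F_I)\le\frac1{\mu\omega_I}\int_{Y_0}u_I(y)\,\mathrm{var}_0F_I(\cdot,y)\,dy+\mu\omega_IJ_2(F_I).$$
Let
$$M(y)=\max_{x\in B}\sum_{I:\,x\in\operatorname{int}I}u_I(y)/\omega_I.$$
Apply the first inequality of (5) to $F(\cdot,y)$, and the second to $F(\cdot,y+1)-F(\cdot,y)$. For every $M_0\ge0$ and $F\in\mathcal K$ this yields
$$\sum_IW_I(F_I)\le\frac3\mu\int_{Y_0}M(y)\,\mathrm{var}_0F(\cdot,y)\,dy+C\mu\le\frac3\mu\Big(M_0+\frac k{|Y_0|}\int_{Y_0}(M-M_0)_+\Big)+C\mu.\tag{7}$$

The possible values of $u_I(y)$ are $u_0,2u_0,4u_0,\dots$, where $C_0H_I^{3/2}\le u_0<2C_0H_I^{3/2}$. A value $2u>u_0$ requires the preceding interval to be bad, which has probability at most $e^{-u/2}$. Hence $\mathbb Ee^{u_I(y)/8}\le\exp(CH_I^{3/2})$.

Use Jensen's inequality with the exponent $1/(\omega_I\sqrt h)\le1$, then independence over $I$, and then (4). We get
$$\mathbb E\exp\big(M(y)/(8\sqrt h)\big)\le k\exp(C\mu^2/\sqrt h).$$
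Since $\mu^2/\sqrt h\ge h$, taking $M_0$ to be a large constant times $\mu^2$ gives
$$\mathbb E(M(y)-M_0)_+\le8\sqrt h\,k\,e^{-h}\le C/k.$$
Now (6) and (7) give $w(\mathcal K)\le C\mu$. ∎

### 5.3 Products of shallow trees

A family of nonempty sets is *laminar* if any two members are nested or disjoint. Write
$$\|f\|_{\mathcal L}=\inf\Big\{\sum|c_U|:f=\sum_{U\in\mathcal L}c_U1_U\Big\}.$$

**Lemma 3.** *Let $m,k\ge2$. Let $\mathcal L\ni X$ and $\mathcal L'\ni X'$ be laminar families on sets $X,X'$ of size at most $m$, in which every chain has at most $k$ members. Then*
$$\mathcal B=\Big\{F:\sum_y\|F(\cdot,y)\|_{\mathcal L}+\sum_x\|F(x,\cdot)\|_{\mathcal L'}\le1\Big\}$$
*has radius at most $1/2$ and width at most $C(\sqrt{\log m}+\log^{3/4}k)$.*

*Proof.* We describe the constructions on $X$, and mark those on $X'$ with a prime. Enlarging $\mathcal L$ enlarges $\mathcal B$. Add all singletons, and insert a balanced binary tree between each set and its children. Every nonsingleton now has two children, and chains have at most $d=(k+1)\lceil\log_2m\rceil$ members.

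Order $X$ so that all members are intervals. Then $\mathrm{var}_0f\le2\|f\|_{\mathcal L}$. Thus $J\le2$ on $\mathcal B$, which gives the radius bound.

We will use the following consequence of Lemma 2 and (F3).

**(∗)** Fix at most $m^C$ ordered submatrices, each with at most $d^C$ permitted breakpoints in one direction. The set of sums $\sum_i\Phi_i$, where $\Phi_i$ is supported on the $i$th submatrix, respects its breakpoints, and $\sum_iJ(\Phi_i)\le C$, has width at most $C(\sqrt{\log m}+\log^{3/4}k)$.

Here $J(\Phi_i)$ is computed within the submatrix, and we have used $\log d\le C(\log k+\log\log 4m)$.

*Step 1: separating tiny sets.* Put $\kappa=4d^2$. Call a member *tiny* if its size is at most $1/\kappa$ times that of its parent. Call the tiny members and $X$ the *roots*. Let $U^\circ$ be $U$ with its tiny strict descendants removed. Each member has at most one tiny child, so
$$|U\setminus U^\circ|\le d|U|/\kappa\le|U|/2.$$
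The sets $O^\circ$, with $O$ a root, partition $X$. Let $\Pi$ average over this partition, and let $Q=\mathrm{Id}-\Pi$.

Linking each nonsingleton to a largest child partitions $\mathcal L$ into heavy paths (Sleator and Tarjan, 1983). For a path $p$, let $U_p$ be its largest member and $\mathcal O_p$ the set of tiny children of its members. Put $X_p=\bigcup_{O\in\mathcal O_p}O^\circ$, ordered set by set along $p$. The sets $X_p$ are disjoint, and $|X_p|\le d|U_p|/\kappa$.

Writing $\bar f(U)$ for the mean over $U$, define
$$S_pf=\sum_{O\in\mathcal O_p}\big(\bar f(O^\circ)-\bar f(U_p)\big)1_{O^\circ},\qquad Nf=\sum_p\bar f(U_p)1_{X_p}.$$
Also put $X_0=X^\circ$ and $S_0f=\bar f(X_0)1_{X_0}$. Let $S$ be the sum of all the $S_p$, including $S_0$. Then $\mathrm{Id}-N=Q+S$.

Each point lies in at most $d$ of the sets $U_p$. Jensen's inequality therefore gives $\|Nf\|_1\le\frac14\|f\|_1$ and $\|Nf\|_2^2\le\frac14\|f\|_2^2$. The singular values of $\mathrm{Id}-N$ thus lie in $[\frac12,\frac32]$. Since
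$$(\mathrm{Id}-N)\otimes(\mathrm{Id}-N')=S\otimes(\mathrm{Id}-N')+Q\otimes S'+Q\otimes Q',$$
(F2) gives
$$w(\mathcal B)\le6\,w\big((S\otimes\mathrm{Id})\mathcal B\big)+4\,w\big((\mathrm{Id}\otimes S')\mathcal B\big)+4\,w\big((Q\otimes Q')\mathcal B\big).\tag{8}$$

*Step 2: the first two terms of (8).* View $S_pf$ as a sequence on $X_p$. It has at most $d+1$ breakpoints. We claim, with $p=0$ included, that
$$\sum_p\|S_pf\|_1\le2\|f\|_1,\qquad\sum_p\mathrm{var}_0(S_pf)\le C\|f\|_{\mathcal L}.\tag{9}$$
The first bound follows from $S=\Pi-N$ and disjointness of the supports.

For the second it suffices to take $f=1_U$ with $U\in\mathcal L$. The term $p=0$ is at most $2$. On the path containing $U$, the sequence $S_pf$ is monotone with values in $[-1,1]$, so it contributes at most $4$.

Any other path contributes only if $U\subsetneq U_p$. Its constant $\bar f(U_p)$ contributes at most $2|U|/|U_p|$. These amounts sum to at most $4$, since nested sets $U_p$ at least double in size. No $O\in\mathcal O_p$ lies strictly inside $U$, as this would put $U$ on $p$. Hence $\bar f(O^\circ)\ne0$ only when $O$ is the smallest root containing $U$. This contributes at most $2$ over all paths, and (9) follows.

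Apply the second bound of (9) to the sections $F(\cdot,y)$, and the first to their successive differences. This gives $\sum_pJ((S_p\otimes\mathrm{Id})F)\le C$ on $\mathcal B$. So (∗) bounds the first term of (8), and by symmetry the second.

*Step 3: the last term of (8).* For an integer $b\ge0$, a *$b$-cell* is a set $U^\circ$ such that $|U|\le\kappa^b$ and either $U$ is a root or its parent has size above $\kappa^b$. The $b$-cells form nested partitions of each $O^\circ$ into intervals. A $b$-cell is either a whole set $O^\circ$ or has size at least $\kappa^{b-1}/2$. In particular, a $(b+1)$-cell contains at most $2\kappa^2$ $b$-cells.

Let $E_b$ average over $b$-cells. Then $E_0=\mathrm{Id}$, and $E_b=\Pi$ once $\kappa^b\ge m$. Let $\mathrm{var}^b$ be the sum of the variations within $b$-cells. We claim that
$$\sum_b\mathrm{var}^{b+2}(E_bf)\le C\|f\|_{\mathcal L}.\tag{10}$$
Again take $f=1_U$, and let $O$ be the smallest root containing $U$. On $O^\circ$, $f$ is the indicator of the interval $U^\circ$. On the other parts of the root partition it is constant. Thus each term of (10) is at most $2$.

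If $|U|>\kappa^{b+2}$, then $U^\circ$ is a union of $(b+2)$-cells and the term vanishes. If $|U|\le\kappa^{b-1}$, then $U^\circ$ lies in one $b$-cell. The term is then zero if this cell is $O^\circ$, and at most $4|U|/\kappa^{b-1}$ otherwise. These bounds form a geometric series, and at most three values of $b$ remain. This proves (10).

Put $Q_b=E_b-\Pi$ and $\Delta_b=E_b-E_{b+1}$. Both have $\ell_1$ operator norm at most $2$. By telescoping,
$$Q\otimes Q'=\sum_b\big(\Delta_b\otimes Q_b'+Q_{b+1}\otimes\Delta_b'\big).$$
Up to exchanging the factors, each term has the form $\Delta_b\otimes Q'_{b'}$ with $b'\in\{b,b+1\}$.

Let $\Phi$ be the restriction of $(\Delta_b\otimes Q'_{b'})F$ to $\mathsf c\times\mathsf c'$, where $\mathsf c$ is a $(b+1)$-cell of $X$ and $\mathsf c'$ is a $(b+2)$-cell of $X'$. It has at most $2\kappa^2+1$ breakpoints in $x$. It has mean zero in $x$, so $J_1(\Phi)\le2J_1'(\Phi)$ by (3).

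If $\mathsf c'$ is a whole part of the root partition, then $\Phi$ has mean zero in $y$ as well, and $J_2(\Phi)\le2J_2'(\Phi)$. Otherwise $|\mathsf c'|\ge|\mathsf c|/2$, and (3) gives
$$J_2(\Phi)\le2J_2'(\Phi)+2\|\Phi\|_1/|\mathsf c'|\le2J_2'(\Phi)+2J_1(\Phi).$$
In both cases $J(\Phi)\le C(J_1'(\Phi)+J_2'(\Phi))$. Functions in the range of $E_{b+1}$ are constant on $\mathsf c$, and those in the range of $\Pi'$ are constant on $\mathsf c'$. Therefore
$$\sum_{\mathsf c,\mathsf c'}J(\Phi)\le C\sum_y\mathrm{var}^{b+2}\big(E_bF(\cdot,y)\big)+C\sum_x\mathrm{var}^{b'+2}\big(E'_{b'}F(x,\cdot)\big).$$
By (10), the sum over $b$ is at most $C$ on $\mathcal B$. Now (∗) bounds the last term of (8). ∎

### 5.4 Upper bounds

We need a univariate estimate, obtained by the standard Haar thresholding argument (Donoho and Johnstone, 1998).

**Lemma 4.** *Let $z$ be standard Gaussian in $\mathbb R^b$ and let $\tau>0$. There is a random $\zeta\ge0$ with $\mathbb E\zeta^2\le C(1+b/\tau^2)$ such that $\langle z,g\rangle\le C\tau\,\mathrm{var}\,g+\zeta\|g\|_2$ for all $g$.*

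*Proof.* Embed $z$ in white noise on an interval of length $b$, and expand in the Haar basis of that interval. Put $r_j=2^j\tau^2/b$. The $2^j$ coefficients of $g$ at level $j$ have absolute sum at most $\tau r_j^{-1/2}\mathrm{var}\,g$.

At levels with $r_j\ge1$, truncate the noise coefficients at $\pm r_j^{1/4}$. The truncated parts contribute at most $C\tau\,\mathrm{var}\,g$. Let $\zeta$ be the Euclidean norm of all the remaining noise. Then
$$\mathbb E\zeta^2\le1+\sum_{r_j<1}2^j+C\sum_{r_j\ge1}2^je^{-\sqrt{r_j}/2}\le C(1+b/\tau^2).\qquad∎$$

**Proof of Theorem 1.** Let $\mathcal T$ be a rooted forest on $V$ of depth at most $D$, with component sizes $n_1,\dots,n_q$. Let $\mu\ge\Lambda(s,D)$. We first construct $\zeta\ge0$ such that, for all $F$,
$$\langle Z,F\rangle\le C\mu\,\mathrm{TV}_{\mathcal T}(F)+\zeta\|F\|_F,\qquad\mathbb E\zeta^2\le C\Big(q^2+\frac\Gamma{\mu^2}+\frac{n^2}s\Big).\tag{11}$$
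By Cauchy–Schwarz, it suffices to do this on the product of two components of sizes $a\le b$, with
$$\mathbb E\zeta^2\le C\Big(1+\frac b{a\mu^2}+\frac{ab}s\Big).$$
Indeed, the ratios $b/a$ sum to at most $2\Gamma$ over ordered pairs of components.

List each of the two trees in DFS preorder. Cut the lists into intervals with lengths in $[t,2t)$, where $t=\min(a,\lceil s\rceil)$. Products $X\times X'$ of these intervals are called blocks.

*Fluctuations within blocks.* The subtree $T_e$ below an edge $e$ is an interval of the list. Say that $e$ splits $X$ if $\emptyset\ne T_e\cap X\ne X$. Each edge splits at most two intervals. Put
$$v_X(f)=\sum_{e\text{ splits }X}|(\nabla f)_e|,\qquad v_{X,X'}(F)=\sum_{y\in X'}v_X(F(\cdot,y))+\sum_{x\in X}v_{X'}(F(x,\cdot)).$$
The sum of $v_{X,X'}(F)$ over blocks is at most $2\mathrm{TV}_{\mathcal T}(F)$.

The nonempty sets $T_e\cap X$, together with $X$, form a laminar family $\mathcal L$ whose chains have at most $\min(D+1,2t)$ members. Orient the edges away from the root. On $X$, $f$ equals a constant plus $\sum_{e\text{ splits }X}(\nabla f)_e1_{T_e\cap X}$. Hence its oscillation on $X$ is at most $v_X(f)$, and
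$$\|f|_X\|_{\mathcal L}\le2v_X(f)+|\bar f(X)|.$$

Let $\tilde F$ be the restriction of $F$ to the block, minus its mean. The means of the sections $\tilde F(\cdot,y)$ sum to zero, and their oscillation is at most $v_{X,X'}(F)/|X|$. Their absolute sum is therefore at most $2v_{X,X'}(F)$. The same holds in the other direction. Thus $\tilde F\in Cv_{X,X'}(F)\,\mathcal B$, with $\mathcal B$ as in Lemma 3.

By Lemma 3 and (F3), outside an event of probability $e^{-2\mu^2}\le s^{-2}$ we have $\langle Z,\tilde F\rangle\le C\mu\,v_{X,X'}(F)$ for all $F$. On that event, use
$$\langle Z,\tilde F\rangle\le\|Z_{X\times X'}\|_F\,\|F_{X\times X'}\|_F.$$
By Cauchy–Schwarz, the expectation of $\|Z_{X\times X'}\|_F^2$ on the event is at most $\sqrt3\,|X||X'|/s$. All blocks together thus contribute at most $Cab/s$ to $\mathbb E\zeta^2$.

*Block means.* If $t=\lceil s\rceil$, the matrix of block means lies in a fixed subspace of dimension at most $ab/s^2$, and Cauchy–Schwarz suffices.

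Otherwise the smaller tree is a single interval. The matrix of block means then has the form $g(y)/\sqrt a$, where $\|g\|_2\le\|F\|_F$. Variation along the DFS list is at most twice the variation on the tree, so $\mathrm{var}\,g\le2\mathrm{TV}_{\mathcal T}(F)/\sqrt a$. Lemma 4 with $\tau=\mu\sqrt a$ now completes the proof of (11).

*Passing to $R$.* Set $r^2=q^2+\Gamma/\mu^2+n^2/s+u$. By (11), the set $\{F:\mu\mathrm{TV}_{\mathcal T}(F)+r\|F\|_F\le1\}$ has width at most $C$, and its radius is at most $1/r$. By (F4) there is a universal $C_1$ such that, with probability at least $1-2e^{-u}$,
$$2\langle R,F\rangle\le C_1\sigma\big(\mu\mathrm{TV}_{\mathcal T}(F)+r\|F\|_F\big)\quad\text{for all }F.\tag{12}$$

For (i), let $\mathcal T$ be a breadth-first spanning forest of $G$, and let $\mu=\lambda/(C_1\sigma)$. The depth is at most $D$, and $\mathrm{TV}_{\mathcal T}\le\mathrm{TV}$. Strong convexity of the objective gives, for every $P$,
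$$\|\hat P-P_0\|_F^2+\|\hat P-P\|_F^2\le\|P-P_0\|_F^2+2\langle R,\hat P-P\rangle+\lambda\mathrm{TV}(P)-\lambda\mathrm{TV}(\hat P).$$
Insert (12). The triangle inequality for $\mathrm{TV}$ and the bound $C_1\sigma rx-x^2\le C_1^2\sigma^2r^2/4$ give (2).

For (ii), there are at most $n^n$ rooted forests. For each, apply (12) with $u+2n\log n$ in place of $u$, and with
$$\mu_j=2^j\Lambda(s,\operatorname{depth}\mathcal T),\qquad 0\le j\le n.$$
All these inequalities hold together with probability at least $1-2e^{-u}$. Given $G$ and $\lambda$, use a breadth-first forest of $G$ and the largest $j$ with $C_1\sigma\mu_j\le\lambda$. Either $\mu_j>\lambda/(2C_1\sigma)$, or $j=n$ and $\Gamma/\mu_j^2\le1$. The argument for (i) applies in both cases. ∎

**Proof of Corollary 2.** Given the latent positions, Assumption 1 holds with $\sigma=1/2$. Apply Theorem 1(ii) with $s=n^2$, $D=n$ and $P=P_0$, and note that $q^2+\Gamma\le2nq$. ∎

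### 5.5 Sharpness

By scaling we take $\sigma=1$ and $R=Z$. The optimality condition for $\hat P$ implies
$$\langle\hat P-P_0,F\rangle\ge\langle Z,F\rangle-\tfrac\lambda2\mathrm{TV}(F)\quad\text{for all }F.\tag{13}$$

**Proof of Theorem 2 and Corollary 1.** Put $s=en^2/v$. For the upper bounds, integrate the tail bound of Theorem 1(i), with $P=P_0$ and
$$\lambda=C_1\max\big\{\Lambda(s,D),\,(n(q-1)/v)^{1/3}\big\}.$$
In Corollary 1, the assumption on $D$ gives $\Lambda(s,D)\le C\sqrt{\log s}$. For the lower bounds it suffices to obtain each term separately.

*(a) The term $v\sqrt{\log s}$.* Let $G$ be connected with average degree at most $\bar d$. At least $n/2$ vertices have degree at most $2\bar d$. A matrix supported on pairs of these vertices satisfies $\mathrm{TV}(P)\le4\bar d\|P\|_1$. By (F5) and $v\ge\log n$, every estimator has worst-case risk at least $c(\bar d)\,v\sqrt{\log s}$. This completes Corollary 1. For Theorem 2, take $G$ to be a star.

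*(b) The term $q^2$.* Take a star together with $q-1$ isolated vertices. The matrices with $\mathrm{TV}=0$ form a subspace of dimension $q^2$, over which the minimax risk is $q^2$.

*(c) The term $(n(q-1))^{1/3}v^{2/3}$.* Suppose $q\ge2$. Put $q'=\min(q-1,\lfloor n/2\rfloor)$ and $k_0=(v^2n/q'^2)^{1/3}$, so that the term has order $q'k_0$. If $k_0<1$, it is covered by (b). If $k_0>n/4$, then $q'k_0\le2v$, and it is covered by (a).

Otherwise let $k=\lfloor k_0\rfloor$. Take $q'$ isolated vertices and $k$ stars with $\lfloor n/(4k)\rfloor$ vertices each. Join the centers of the stars, and all unused vertices, to one further vertex. The resulting tree has diameter at most $4$.

For each isolated vertex $i$ and star $U$, the matrix $\sqrt{k/n}\,1_{\{i\}\times U}$ has total variation $\sqrt{k/n}$ and norm in $[8^{-1/2},1/2]$. These $q'k$ matrices are orthogonal, and every signed sum of them has $\mathrm{TV}\le v$. With independent uniform signs, the Bayes risk is at least $cq'k$.

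*(d) The term $v\log^{3/4}(1+\min(s,D))$.* By (a), we may assume that $L=\lfloor\min(s,D)^{1/4}\rfloor$ exceeds a large constant. Put $\ell=\log^{3/4}L$, and note that $4\ell\le\log n\le v$.

Attach $M=\lfloor(n-1)/(L+1)\rfloor$ paths, each with $L+1$ vertices, by one end to a common center. Attach the remaining vertices to the center as leaves. The diameter is $2L+2\le D$. Each path has $L$ vertices of degree two, and their products form $M^2$ disjoint $L\times L$ grids, where
$$M^2\ge\frac{n^2}{16L^2}\ge\frac{vL^2}{16e}\ge v.$$
For matrices supported in one grid, $\mathrm{TV}=J$.

Let $P_0$ equal $\ell$ at one central entry in each of $\lfloor v/(4\ell)\rfloor$ grids, and zero elsewhere. Call these entries spikes. Then $\mathrm{TV}(P_0)\le v$.

By (F1) and (F3), each grid contains, with probability at least $7/8$, a nonempty set $S$ with $\langle Z,1_S\rangle\ge c_0\ell|\partial S|/2$. By Markov's inequality, at least half of the grids do so with probability at least $3/4$. By symmetry, at least half of the spikes have nonpositive noise with probability at least $1/2$. Both events hold with probability at least $1/4$. We show that every $\lambda$ then gives squared error at least $cv\ell$.

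If $\lambda\le c_0\ell/2$, apply (13) to each $1_S$ and use $\sqrt{|S|}\le|\partial S|$. Each of these grids carries squared error at least $c\ell^2$. The total is at least $cM^2\ell^2\ge cv\ell$.

If $\lambda>c_0\ell/2$, consider a spike $z$ with $Z_z\le0$. If $\hat P_z$ strictly exceeds its four neighbors, differentiating the objective in that entry gives
$$\hat P_z-P_{0,z}=Z_z-2\lambda\le-c_0\ell.$$
Otherwise, the errors at $z$ and at some neighbor differ by at least $\ell$. In both cases the grid carries squared error at least $c\ell^2$. Summing over these spikes gives $cv\ell$.

Parts (a)–(c) apply to all estimators, and (d) holds for all $\lambda$ simultaneously. The lower bound therefore covers data-dependent tuning. ∎

**Proof of Theorem 3.** Let $k=\lfloor\sqrt n/2\rfloor$. Fix disjoint vertex sets $Y_1,\dots,Y_k$ of size $k$, a further set $X$ of size $k^2$, and one more vertex as a root. Assign $i\in X$ to the group $X_a$ for which $\sum_{j\in Y_a}Z_{ij}$ is largest.

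Make each $Y_a$ and each nonempty $X_a$ a star. Join the centers of these stars, and all unused vertices, to the root. This tree has diameter at most $4$.

Let $F=\sum_a1_{X_a\times Y_a}$. Then $\mathrm{TV}(F)\le2k^2$ and $\|F\|_F=k^{3/2}$. Each row of $X$ contributes to $\langle Z,F\rangle$ the maximum of $k$ independent $N(0,k)$ variables, so $\mathbb E\langle Z,F\rangle\ge ck^2\sqrt{k\log k}$. By (13), for large $n$,
$$\mathbb E\inf_{\lambda\le n^{1/4}}\|\hat P\|_F\ge ck\sqrt{\log k}-n^{1/4}\sqrt k\ge c'\sqrt{n\log n}.$$
Jensen's inequality completes the proof. ∎
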